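# Robust logics from occluded scenes

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a system can sense the base relations in a scene, but that its teacher labels the derived relations only among a random subset of the objects. A quantified expression over a derived relation may then be almost always undetermined, so that the system never witnesses an application of the rule it is to learn. Can such rules still be learned efficiently, and accurately enough to be chained?

Valiant's theorems on robust logics require unobscured training scenes. So do the recent results that reduce the number of such scenes to the optimum. We remove this requirement. The derived relations may be hidden by independently applied *occluders* of any size and overlap, provided that their law is known and each entry escapes them with constant probability. For linear threshold connectives, or any others learnable by statistical queries, we learn arbitrary recursive rule sets in polynomial time so that deduction is sound and complete. The number of scenes needed does not depend on the number of objects. Under a cryptographic assumption, PAC-learnability of the connectives alone is not enough.

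*Keywords:* Learning; Deduction; Soundness; PAC semantics; Partial information; Statistical queries

## 1. Introduction

Aristotle held that the loss of a sense brings with it the loss of some knowledge, since induction cannot proceed without perception [2]. A system that can also deduce may hope to supply for itself some of what it fails to perceive. The difficulty is that the rules it would use are the ones it is still trying to learn.

Valiant's robust logic [28] is a natural setting for this question. Its main result has two parts. Relational rules can be learned from unobscured scenes if their connectives are PAC-learnable [28, Theorem 1]. Further, if every rule in a set $S$ has error at most $\varepsilon/(|S|n^\alpha)$, where $n$ is the number of objects and $\alpha$ the arity, then chaining them gives error at most $\varepsilon$ [28, Theorem 3].

The factor $n^\alpha$ in the resulting sample size is now known to be avoidable. By theorems of Li [20] and of Altabaa, Lafferty and Montasser [1], $O((d+\log(1/\delta))/\varepsilon)$ scenes suffice, where $d$ is the total VC dimension of the connectives. These results also need every intermediate value in a training scene to be shown.

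That requirement is severe for relations. If the teacher attends to each object with probability $p$, then establishing that $\exists y\,R(x,y)$ is false requires attention to all of them, which has probability $p^n$. One may fill the gaps using rules learned earlier, but their errors then corrupt the examples for later rules. In a recursive rule set there need be no earlier rules.

In this paper we establish learning and sound deduction together, with the following properties:

(i) Training scenes may be obscured in a highly correlated way, with whole objects, whole relations or arbitrary overlapping sets of entries hidden at once. The only numerical parameter that matters is a lower bound $\mu$ on the probability that any one entry is disclosed.

(ii) The number of scenes is $(\|S\|/\varepsilon)^{O(1/\mu^2)}\log(1/\delta)$, where $\|S\|$ is the size of the rule set. For given $\mu$ it is independent of the number of objects, the arities and the lengths of deductions.

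(iii) For constant $\mu$, learning takes polynomial time. Rule sets may be recursive and distributions asymmetric.

(iv) With probability $1-\varepsilon$, all the conclusions drawn about a new scene are correct simultaneously.

(v) For thresholds with small weights, learning is also attribute-efficient.

The result is a computational one. For exact rules, exhaustive search would need few scenes, since a rule set that errs on a scene is caught with probability at least $\mu$. To obtain efficiency we ask more of the connectives than [28] does: they must be learnable by statistical queries. Linear thresholds, the principal class in [28], qualify. Theorem 3 shows, under a cryptographic assumption, that some such restriction is necessary.

Two ideas are used. The first is that the *first* mistake in a chain of deductions is a genuine counterexample. It cannot be recognized in any one scene, but its statistics can be recovered by hiding still more of the scene and extrapolating backwards. The second is a schedule of relearning that stops small errors in these statistics from accumulating along the chain.

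## 2. Scenes

Fix $n$ *tokens* and finitely many relations over them, of arity at most $\alpha$. An *entry* is a relation together with a binding of its arguments to tokens. A *scene* $\sigma$ gives each entry a truth value, which we write as $\pm1$. A *table* may also leave entries *obscured*. We write $\rho\sqsubseteq\rho'$ if $\rho'$ agrees with $\rho$ on every entry that $\rho$ does not obscure.

The world presents a scene $\sigma$ through a table $\rho\sqsubseteq\sigma$, from which the system must reason. Typically $\rho$ shows the base relations and obscures the derived ones. In training, some of the obscured entries are disclosed as well.

**Definition.** An *occlusion system* $\mathcal O$ for $\rho$ is a finite list of nonempty sets $o$ of entries obscured in $\rho$, called *occluders*, each with a rational probability $p_o$. Each occluder is *applied* independently with probability $1-p_o$. An entry is *disclosed* if it lies in no applied occluder. The system has *visibility* $\mu$ if every entry is disclosed with probability at least $\mu$.

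For the teacher of the introduction there is one occluder for each token, consisting of all derived entries that mention it, and the visibility is $p^\alpha$. Occluders may equally correspond to relations, pairs of tokens or regions of an image. We do not bound their sizes, or the number that contain a given entry. Decreasing $\mu$ if necessary, we assume that it is rational and at most $1/2$.

Let $D$ be an arbitrary distribution on triples $(\sigma,\rho,\mathcal O)$ of visibility $\mu$. Thus both $\rho$ and $\mathcal O$ may depend on $\sigma$.

**Definition.** An *occluded example* is obtained by drawing a triple from $D$ and applying its occluders at random. The learner receives $\rho$, $\mathcal O$, and the values in $\sigma$ of the disclosed entries.

Unobscured examples are the case $\rho=\sigma$.

## 3. A robust logic

### 3.1. Syntax

We use the rules of [28]. The $j$th rule of $S$ has the form

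$$\forall \bar x\;\; Q_j\to\big[f_j(e_{j,1},\ldots,e_{j,\ell_j})\equiv R_j(\bar x)\big].$$

Here $Q_j$ is a precondition and $f_j$ is a connective from a class $\mathcal C$. Each $e_{j,i}$ is a single relation under its own string of quantifiers, with free variables among $\bar x$. Rules may be recursive, and several may have the same relation on the right. We put $\|S\|=\sum_j(\ell_j+1)$. As in [28], the learner knows everything about the rules except their connectives.

An expression is *determined* in a table if the game tree evaluation of [28, Fact 3.1] gives it a value. This evaluation takes time $O(n^\alpha)$, and a determined value is unchanged when further entries are filled in. We take preconditions to be polynomial time predicates of the binding and the table that likewise remain true when entries are filled in.

An *instance* is a rule with a binding of $\bar x$, and its *head* is the entry on its right-hand side. The number of instances is $T\le |S|n^\alpha$. An instance is *ready* in a table if its precondition holds and all its expressions are determined. Its *call* is then $x=(j,z)$, where $z\in\{\pm1\}^{\ell_j}$ lists their values. We regard a choice $h=(h_j)$ of connectives as a single function on calls, and refer to it as a *hypothesis*.

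### 3.2. Semantics

The *run* of $h$ on $\rho$ repeats the following step for as long as possible. It takes the first unused instance, in some fixed order, that is ready in the current table. It evaluates $h$ on the call, and writes the result in the head if the head is still obscured. The run depends only on $h$ and $\rho$, and has at most $T$ steps.

A step is a *mistake* if its result differs from the value of its head in $\sigma$. Let $J_h$ be the number of the first such step, or $\infty$ if there is none.

**Definition.** A hypothesis $h$ is *faultless* on a triple if $J_h=\infty$. We write $\mathrm{err}(h)$ for the probability under $D$ that $h$ is not faultless.

The *true run* is the one in which every call is answered with the value of its head in $\sigma$. Denote its final table by $\rho^*$. Up to and including step $J_h$, the run of $h$ has the same instances and calls as the true run. In particular, its first mistake is at an instance that is violated in $\sigma$. Hence if each rule fails at each binding with probability at most $\eta/T$, as is assumed for soundness in [28], then $\mathrm{err}(f)\le\eta$.

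### 3.3. Learnability

#### 3.3.1. The first mistake

Fix an occlusion system of visibility $\mu$, and put $\lambda=\ln(1/\mu)$. Occlusion *at level* $s\ge0$ applies each occluder independently with probability $1-p_o^{\,s}$. Independent occlusions at levels $s$ and $s'$ combine to give one at level $s+s'$. The learner is given level 1 and can therefore produce any higher level. What it wants is level 0.

Let $A_1,\ldots,A_r$ be a sequence of entries, possibly with repetitions. Let $P_i(s)$ be the probability, at level $s$, that $i$ is the least index with $A_i$ disclosed. Let $P_\infty(s)$ be the probability that there is no such index. These are finite linear combinations of exponentials in $s$, and so extend to entire functions. The following bound involves neither $r$ nor the way the occluders overlap.

**Fact 3.1.** *For complex $v$ with $|v|<1$, let $s(v)=-\ln(1-v)/(2\lambda)$, using the principal logarithm. Then $\sum_i|P_i(s(v))|\le15$, where the sum includes $i=\infty$.*

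**Proof.** Write $s(v)=x+\zeta$ with $x=\max(\mathrm{Re}\,s(v),0)$. We first check that

$$|\exp(-\zeta t)|\le\sqrt2\quad\text{and}\quad \lambda|\zeta|\,|\exp(-\zeta t)|\le0.9\qquad(0\le t\le\lambda). \tag{3.1}$$

If $\mathrm{Re}\,s(v)\ge0$, then $\zeta$ is imaginary and $\lambda|\zeta|=|\arg(1-v)|/2<\pi/4$, which suffices. Otherwise $1<|1-v|<2\cos\arg(1-v)$, so that $|\arg(1-v)|<\pi/3$. Then

$$\lambda|\zeta|\le\tfrac12\sqrt{(\ln2)^2+\pi^2/9}<0.63,\qquad |\exp(-\zeta t)|=|1-v|^{t/(2\lambda)}\le\sqrt2,$$

and (3.1) again follows.

Next we show, by induction on $r$, that $\sum_i|P_i(\zeta)|\le15$ for every sequence and every system of visibility $\mu$. For $r=0$ the sum is 1. Otherwise let $o_1,\ldots,o_k$ be the occluders that contain $A_1$. Put $\Lambda_i=\sum_{j\le i}\ln(1/p_{o_j})$, so that $\Lambda_k\le\lambda$.

At a real level $s$, none of these occluders is applied with probability $\exp(-s\Lambda_k)$, and the least disclosed index is then 1. The first of them to be applied is $o_i$ with probability

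$$\exp(-s\Lambda_{i-1})-\exp(-s\Lambda_i)=s\int_{\Lambda_{i-1}}^{\Lambda_i}\exp(-st)\,dt.$$

Conditioned on this event we have a problem of the same kind. The members of $o_i$ are deleted from the sequence, which becomes shorter, and $o_1,\ldots,o_i$ are deleted from the system, which still has visibility $\mu$.

The resulting decomposition of the vector $(P_i(s))_i$ is an identity between entire functions, so it holds at $s=\zeta$. By (3.1) and the inductive hypothesis,

$$\sum_i|P_i(\zeta)|\le|\exp(-\zeta\Lambda_k)|+15|\zeta|\int_0^{\Lambda_k}|\exp(-\zeta t)|\,dt\le\sqrt2+13.5<15.$$

Finally, for real $s\ge0$, condition on the level $x$ part of an occlusion at level $x+s$. This expresses $(P_i(x+s))_i$ as an average of the level $s$ vectors of subsequences, with nonnegative weights that do not depend on $s$. This identity also holds at $s=\zeta$, where every vector averaged has $\ell_1$ norm at most 15. □

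The extrapolation is classical interpolation with a Blaschke product. Given $0<\theta<1$, put

$$K=\lceil2\mu^{-2}\ln(30/\theta)\rceil,\qquad v_k=1-\mu^2+\frac{(k-1)\mu^2}{2K}\quad(1\le k\le K),$$

and let $B=B(\theta)=22^K\le22(30/\theta)^{7/\mu^2}$.

**Fact 3.2.** *There are rational $a_1,\ldots,a_K$, computable in polynomial time, with $\sum_k|a_k|\le B$ and the following property. If $g$ is analytic and $|g|\le15$ in the open unit disc, then $|g(0)-\sum_ka_kg(v_k)|\le\theta/2$.*

**Proof.** Let $Y(v)=\prod_k(v-v_k)/(1-v_kv)$ and $a_k=-Y(0)/(v_kY'(v_k))$. On a circle about 0 that encloses the $v_k$ and has radius less than 1, the residue theorem gives

$$\frac1{2\pi i}\oint\frac{g(v)Y(0)}{vY(v)}\,dv=g(0)-\sum_ka_kg(v_k).$$

As the radius tends to 1, $|Y|$ tends uniformly to 1 on the circle. The modulus of the right-hand side is therefore at most $15|Y(0)|\le15(1-\mu^2/2)^K\le\theta/2$.

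Since $1-v_jv_k\le2\mu^2$,

$$|Y'(v_k)|\ge\prod_{j\ne k}\frac{|v_k-v_j|}{1-v_jv_k}\ge\frac{(k-1)!\,(K-k)!}{(4K)^{K-1}}.$$

Also $|Y(0)/v_k|\le1$. Hence $\sum_k|a_k|\le(8K)^{K-1}/(K-1)!\le(8\mathrm e)^K\le B$. □

To *prepare* an example, make $K$ copies of it, and subject the $k$th to a further occlusion at level $s(v_k)-1$. This level is nonnegative because $1-v_k\le\mu^2$. We compute the coin biases to enough bits that the joint distribution of the copies is within statistical distance $\theta/(4B)$ of the intended one.

Given $h$, let $J_h^{(k)}$ be the first step of its run whose result is contradicted by a value disclosed in copy $k$, or $\infty$ if there is none. For a function $\psi(\rho,t)$ with values in $[-1,1]$, define

$$\widehat\psi=\sum_ka_k\,\psi\big(\rho,J_h^{(k)}\big). \tag{3.2}$$

The same prepared example serves for every $h$ and $\psi$.

**Fact 3.3.** *We have $|\widehat\psi|\le B$. For every fixed triple, $|\mathbf E\widehat\psi-\psi(\rho,J_h)|\le\theta$.*

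**Proof.** The first claim follows from Fact 3.2. For the second, the triple and $h$ determine the mistakes $t_1<\cdots<t_r$ of the run. Apply Fact 3.1 to their heads. With $t_\infty=\infty$, the function

$$g(v)=\sum_iP_i(s(v))\,\psi(\rho,t_i)$$

is analytic and bounded by 15 in the disc. It satisfies $g(0)=\psi(\rho,J_h)$ and, for exact coins, $g(v_k)=\mathbf E\,\psi(\rho,J_h^{(k)})$. Fact 3.2 bounds the bias by $\theta/2$, and the rounding of the coins adds at most $\theta/2$. □

#### 3.3.2. The general case

We use Kearns's statistical query model [17], at a fixed accuracy.

**Definition.** A class $\mathcal C$ is *statistically learnable* if there are a nondecreasing polynomial $L\ge16$ and a randomized algorithm with the following property, for every $f\in\mathcal C$ of $\ell$ arguments and every distribution on $z\in\{\pm1\}^\ell$. The algorithm may submit circuits $\chi$, and is told $\Pr[\chi(z,f(z))=1]$ to within $1/L(\ell)$. It halts in $L(\ell)$ steps and, with probability at least $1/2$, outputs a circuit with error at most $1/8$.

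Linear threshold functions with arbitrary weights are statistically learnable [6]. Below, $L$ stands for $L(\max_j\ell_j)$, and $0<\varepsilon,\delta\le1/2$.

**Theorem 1.** *Let $\mathcal C$ be statistically learnable. Suppose that $S$ has connectives $f$ from $\mathcal C$ with*

$$\mathrm{err}(f)\le\frac{\varepsilon}{48(\|S\|+3)^2\,|S|\,L}.$$

*Then from $(\|S\|/\varepsilon)^{O(1/\mu^2)}\log(1/\delta)$ occluded examples one can find, with probability at least $1-\delta$, a hypothesis $h$ with $\mathrm{err}(h)\le\varepsilon$. The implied constant depends only on $\mathcal C$. For fixed $\mu$, the time is polynomial in $1/\varepsilon$, $\log(1/\delta)$, and the lengths of the rule set and of an example.*

**Proof.** Put $b=1+\lceil\log_2\min(T,2^{\|S\|})\rceil$, so that $b\le\|S\|+1$ and $2^b\le4T$. Let

$$\tau=\frac{\varepsilon}{2(b+2)},\qquad\beta=\frac{\tau}{6|S|},\qquad\Delta=\frac\beta L,\qquad\theta=\frac{\Delta}{4(b+1)}.$$

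Then $\mathrm{err}(f)\le\theta$. Let $D'$ be $D$ conditioned on $f$ being faultless. Probabilities and expectations over triples refer to $D'$ until the last paragraph of the proof.

The *trace* of a triple lists the distinct calls $x$ of its true run in order of first appearance, each with the label $y=f(x)$. There are at most $2^{\|S\|}$ possible calls, so its length $r$ is at most $2^{b-1}$. Let $\mathrm{len}(h)$ be the length of the longest initial segment of the trace on which $h$ is correct. Thus $h$ is faultless exactly when $\mathrm{len}(h)=r$.

For a list $H$ of hypotheses, let $\mathrm{len}(H)$ be the maximum of $\mathrm{len}(h)$ over $h\in H$. Let $X_H$ consist of the first $\min(r,\mathrm{len}(H)+1)$ terms of the trace.

*Estimation.* Let $H$ have at most $b+1$ members, and let $\Phi$ be a function of labelled sequences with values in $[0,1]$. We show how to estimate $\mathbf E\,\Phi(X_H)$.

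For $h\in H$, the segment $X_{\{h\}}$ can be computed from $\rho$ and $J_h$. Follow the run of $h$ through step $J_h$, reverse the last result if $J_h<\infty$, and delete repeated calls. This segment includes the first error of $h$, if there is one. Evaluating the other members of $H$ on it therefore decides whether $h$ is the first member of $H$ to attain $\mathrm{len}(H)$.

Define $\psi_h(\rho,t)$ by performing this computation on the supposition that $J_h=t$. Its value is $\Phi$ of the segment if $h$ is that first member, and 0 otherwise. It is also 0 if $t$ is finite and step $t$ either does not exist or repeats an earlier call. Then

$$\Phi(X_H)=\sum_{h\in H}\psi_h(\rho,J_h).$$

We estimate the expectation of each term by the average of (3.2) over one fixed sample of $m$ prepared examples. Assume for now that every average we use is within $\theta$ of its mean. Fact 3.3 contributes a further error of $\theta$, and the passage from $D$ to $D'$ at most $2\theta$. Hence we obtain $\mathbf E\,\Phi(X_H)$ to within $4\theta(b+1)=\Delta$.

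*Extension.* Given $H$, we next find a single hypothesis that is correct on all of $X_H$ with probability at least $1-\tau$. We do this by boosting [3,10], with a logarithmic potential of the kind used in [7].

Maintain an integer-valued function $F$ on calls, initially zero. For each triple define

$$Z=1+\sum_{(x,y)\in X_H}(3/4)^{yF(x)}.$$

Let $w(x)=(3/4)^{yF(x)}/Z$ for $(x,y)\in X_H$, and $w(x)=0$ for other calls. The measure $\nu_j(z)=\mathbf E\,w((j,z))$ has some total mass $M_j$, and $\sum_jM_j=\mathbf E[1-1/Z]$. For any circuit $\chi$, the $\nu_j$-measure of $\{z:\chi(z,f_j(z))=1\}$ has the form $\mathbf E\,\Phi(X_H)$. So it can be estimated to within $\Delta$, as can $M_j$.

Suppose that every estimate $\widehat M_j$ is at most $2\beta$. We then output $\operatorname{sign}F$, breaking ties in a fixed way. An error on $X_H$ implies $Z\ge2$, and so has probability at most $2\sum_jM_j\le6\beta|S|=\tau$.

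Otherwise choose $j$ with $\widehat M_j>2\beta$, so that $M_j\ge\beta$. Run the statistical learner for $f_j$ on the distribution $\nu_j/M_j$. Answer each query by the estimated measure divided by $\widehat M_j$. The error in the answer is at most $2\Delta/\widehat M_j\le1/L$.

Test the output $g$ with one more query, and repeat until its estimated error is at most $3/16$. Each attempt succeeds with probability at least $1/2$, and an accepted $g$ has error at most $1/4$. Now add $g(z)$ to $F((j,z))$ for every $z$.

This multiplies the correctly classified terms of $Z$ for rule $j$ by $3/4$, and its other terms by $4/3$. Since $\ln(1+u)\le u$, the change in $\mathbf E\ln Z$ is at most

$$M_j\left(-\tfrac34\cdot\tfrac14+\tfrac14\cdot\tfrac13\right)\le-\beta/10.$$

The quantity $\mathbf E\ln Z$ is nonnegative, and initially at most $b$. The procedure therefore stops within $10b/\beta$ rounds. Its output is a vote of at most that many circuits, however complex the members of $H$ may be.

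*Schedule.* An extension gains at least one term on most triples, but may lose everything on a fraction $\tau$ of them. Simple iteration would need $\tau$ to be inversely proportional to the length of the trace. Instead we retain a few old hypotheses, following the binary counter of Bentley and Saxe [5].

Let $\mathrm{low}(N)$ be the largest power of 2 dividing $N$. Let $H_0$ consist of a constant hypothesis. For $N=1,\ldots,2^b$, obtain $h_N$ by extension from $H_{N-1}$, and put

$$H_N=\{h_N\}\cup H_{N-\mathrm{low}(N)}.$$

Each list has at most $b+1$ members. The final output is $h=h_{2^b}$.

Fix these hypotheses. Call stage $N$ *bad* for a triple if $h_N$ errs on $X_{H_{N-1}}$. Let $U_N$ be the sum of $\mathrm{low}(N')$ over the bad stages $N'\le N$. We claim that

$$\mathrm{len}(H_N)\ge\min(r,\,N-U_N), \tag{3.3}$$

and that if stage $N$ is not bad then the same bound holds for $\mathrm{len}(h_N)$.

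For $N=0$, (3.3) is clear. If stage $N$ is not bad, then $\mathrm{len}(h_N)\ge\min(r,\mathrm{len}(H_{N-1})+1)$ and $U_N=U_{N-1}$, so both claims follow by induction. If it is bad, put $N'=N-\mathrm{low}(N)$. Then $H_{N'}\subseteq H_N$ and $N'-U_{N'}\ge N-U_N$, which gives (3.3).

Each stage is bad with probability at most $\tau$, so

$$\mathbf E\,U_{2^b}\le\tau\sum_{N=1}^{2^b}\mathrm{low}(N)=\tau(b+2)2^{b-1}.$$

By Markov's inequality, $U_{2^b}\le2^{b-1}$ with probability at least $1-\varepsilon/2$. In that event the last stage is not bad, because it alone would contribute $2^b$. Hence $\mathrm{len}(h)\ge\min(r,2^{b-1})=r$.

*Sample size and time.* It remains to justify our assumption about the averages. Cut off every extension after $10b/\beta$ rounds. Each pair $(h,\psi_h)$ that can then be used is specified by at most $b+2$ votes, namely the members of $H$ and $F$, together with two indices and a query circuit. All such pairs therefore lie in a family, fixed before the sample is drawn, of size $2^G$ with

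$$G=O\big(b^2\beta^{-1}(L+\log|S|)\big).$$

By Hoeffding's inequality and a union bound,

$$m=O\big(B(\theta)^2\theta^{-2}(G+\log(1/\delta))\big)$$

examples make all the averages in this family accurate to within $\theta$, with probability $1-\delta/2$. This is the stated sample bound.

Allow $O(\log(2^bb/(\beta\delta)))$ attempts in each round. Then all rounds succeed except with probability $\delta/2$. There are at most $4T$ stages, and each takes polynomial time. Returning to $D$, we have $\mathrm{err}(h)\le\varepsilon/2+\mathrm{err}(f)\le\varepsilon$. □

The connectives produced are majority votes. They can be replaced by members of $\mathcal C$, as the definition of learnability in [28] asks.

**Corollary.** *Suppose also that $\mathcal C$ has $2^{\mathrm{poly}(\ell)}$ members of $\ell$ arguments, and is PAC-learnable in polynomial time with hypotheses in $\mathcal C$. Suppose that $\mathrm{err}(f)=0$. Then for fixed $\mu$ the connectives in Theorem 1 can be taken from $\mathcal C$, using $\mathrm{poly}(\|S\|,1/\varepsilon,1/\delta)$ examples and polynomial time. In particular this holds for linear thresholds.*

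**Proof.** Let $C$ be the number of ways of choosing connectives from $\mathcal C$ for $S$, and put $m'=\lceil\varepsilon^{-1}\ln(4C/\delta)\rceil$. Apply Theorem 1 with error $\delta/(4m')$ and failure probability $\delta/4$. Run the result on $m'$ new tables. Except with a further probability $\delta/4$, all these runs are true runs.

For each rule, apply the PAC learner to the uniform distribution on its labelled calls, with error below the reciprocal of their number, as in [25]. This yields connectives from $\mathcal C$ that are faultless on all $m'$ triples, with total failure probability $\delta/4$. The probability that any choice with error above $\varepsilon$ is faultless on all of them is at most $C\exp(-\varepsilon m')\le\delta/4$. □

#### 3.3.3. Attribute efficiency

Suppose now that $f_j(z)=\operatorname{sign}(w_j\cdot(z,1))$, where the weights are integers and the inner product is never zero. Let $W$ be a known bound on $\sum_j\|w_j\|_1$. In this case (3.2) can be used directly as a multiplicative update in the manner of Winnow [21], and no distribution on scenes is needed.

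**Theorem 2.** *There is an algorithm, taking polynomial time per example for fixed $\mu$, that maintains linear threshold connectives with the following guarantee. Consider any sequence of triples of visibility $\mu$, and suppose that $f$ is faultless on all but $M^*$ of them. The algorithm chooses its hypothesis before seeing each occluded example. The expected number of triples on which that hypothesis is not faultless is at most*

$$12WM^*+(2W)^{O(1/\mu^2)}\ln(2\|S\|).$$

**Proof.** Give rule $j$ a block of $2(\ell_j+1)$ coordinates, making $d=2\|S\|$ in all. For $x=(j,z)$, let $\xi(x)$ equal $(z,1,-z,-1)$ on that block and zero elsewhere. Splitting the weights into positive and negative parts and normalizing gives a probability vector $u^*$ with $f(x)\,u^*\cdot\xi(x)\ge1/W$ for all $x$.

Maintain a probability vector $u$, initially uniform, and use $h(x)=\operatorname{sign}(u\cdot\xi(x))$. Put $\theta=1/(4W)$, $B=B(\theta)$ and $\gamma=1/(4WB^2)$.

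Let $\psi(\rho,t)=-h(x_t)\xi(x_t)$, where $x_t$ is the $t$th call of the run, and let $\psi(\rho,\infty)=0$. Compute the vector $V=\widehat\psi$ coordinatewise by (3.2). Multiply each $u_i$ by $\exp(\gamma V_i)$, and normalize.

Since $\exp(y)\le1+y+y^2$ for $|y|\le1$, this update decreases the relative entropy $\sum_iu_i^*\ln(u_i^*/u_i)$ by at least

$$(u^*-u)\cdot\gamma V-\gamma^2\|V\|_\infty^2.$$

If $h$ is faultless then $V=0$. Otherwise, by Fact 3.3 and $\|u^*-u\|_1\le2$, the expected decrease is at least

$$\gamma\left((u^*-u)\cdot\psi(\rho,J_h)-\frac3{4W}\right).$$

The inner product is always at least $-2$. If $f$ is faultless, then $\psi(\rho,J_h)=f(x)\xi(x)$ for a call $x$ with $h(x)\ne f(x)$, and the inner product is at least $1/W$. Hence the expected decrease is at least $\gamma/(4W)$ when $f$ is faultless, and at least $\gamma(1/(4W)-3)$ when it is not.

The relative entropy is nonnegative and starts at no more than $\ln d$. Summing over the sequence bounds the required expectation by $12WM^*+16W^2B^2\ln d$. □

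For $m$ independent examples, a hypothesis chosen at random from the $m$ used thus has expected error at most $12W\,\mathrm{err}(f)+(2W)^{O(1/\mu^2)}\ln(2\|S\|)/m$. Irrelevant expressions enter only through the logarithm.

#### 3.3.4. PAC-learnability is not enough

We use the assumption that noisy linear equations over large fields are pseudorandom. Its prime field form is one of the assumptions of [14].

**Assumption.** There are a constant $0<\kappa<1$ and finite fields $\mathbb F=\mathbb F(k)$, of size superpolynomial in $k$ and with arithmetic in time polynomial in $k$, for which the following holds. Choose $s\in\mathbb F^k$ uniformly. A sample is a pair $(a,y)$ with $a\in\mathbb F^k$ uniform, where $y=\langle s,a\rangle$ with probability $1-k^{-\kappa}$ and $y$ is uniform otherwise. No polynomial size circuit distinguishes polynomially many such samples from uniform pairs with nonnegligible advantage.

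**Theorem 3.** *Under this assumption there is a class $\mathcal C$, PAC-learnable in polynomial time with hypotheses in $\mathcal C$, with the following property. For no constant visibility $0<\mu<1$ can a polynomial time algorithm attain $\mathrm{err}(h)\le1/10$ with probability $9/10$ from occluded examples. This holds even for exact acyclic rule sets of arity zero.*

**Proof.** Put $c=\lceil\log^2k\rceil$. A connective is specified by a subspace of $\mathbb F^{k+1}$. Its arguments are an encoded vector and $c$ further bits. It is true if the vector lies in the subspace or one of those bits is true.

The span of the vectors in those positive examples whose further bits are all false gives a consistent hypothesis. There are at most $|\mathbb F|^{(k+1)^2}$ subspaces, so the class is PAC-learnable.

Take a complete $c$-ary tree of depth $\lceil\log\log k\rceil$, which has $k^{o(1)}$ nodes. Each node $v$ has a block $(a_v,y_v)$ of base relations, an independent uniform secret $s_v$, and a rule

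$$[y_v=\langle s_v,a_v\rangle]\vee\bigvee_{u\text{ a child of }v}G_u\;\equiv\;G_v.$$

At a leaf the further bits are base relations that are always false. The table $\rho$ obscures just the $G_v$, and each is disclosed independently with probability $\mu$.

To draw a scene, choose independent bits $F_v$, equal to 1 with probability $\nu_i=k^{-\kappa i/2}/2$ at depth $i$. Choose $a_v$ uniformly. Let $y_v=\langle s_v,a_v\rangle$ if $F_v=1$, and let $y_v$ be uniform otherwise. Compute the $G_v$ by the rules. Except with negligible probability, $G_v$ is the disjunction of the $F_u$ in the subtree at $v$. We may therefore take this as its definition.

Consider any polynomial number of examples. Proceeding one node at a time, children before parents, replace the block at $v$ in every example by an independent uniform one. We show that no step can be detected. For a leaf this holds because $F_v=1$ has negligible probability.

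Let $v$ be an internal node at depth $i$. For each example first draw the pattern of disclosures. Except with the negligible probability $\mu^c$, some child $u$ has $G_u$ undisclosed; take the first such child. The block at $u$ is already uniform. Apart from the block at $v$, the example thus depends on $F_u$ and $F_v$ only through $F_u\vee F_v$.

Draw this disjunction, and generate everything except the block at $v$, using secrets of our own choosing for the other nodes. If the disjunction is 0, make the block at $v$ uniform. If it is 1, the conditional probability $q$ that $F_v=1$ satisfies, for large $k$,

$$1-q=\frac{(1-\nu_i)\nu_{i+1}}{\nu_i+(1-\nu_i)\nu_{i+1}}\ge\frac{k^{-\kappa/2}}4\ge k^{-\kappa}.$$

In this case use a challenge sample as the block with probability $q/(1-k^{-\kappa})$, and a uniform pair otherwise. Noisy equations give the distribution before the replacement, and uniform challenges give the distribution after it. The two are therefore indistinguishable.

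At the end all blocks are independent of $G_{\mathrm{root}}$, which is true with probability $1/2+o(1)$. Now run the supposed learner, with its time bound enforced, and run its hypothesis on the table of one further example. Accept if $G_{\mathrm{root}}$ is disclosed in that example and agrees with the prediction. The acceptance probability is at least $0.81\mu$ for the original distribution, and at most $(1/2+o(1))\mu$ for the final one. This is a contradiction. □

### 3.4. Deduction: Soundness and completeness

The deduction procedure of [28] needs no change. A *valid deduction sequence* from a table is a sequence of instances, each of which is ready given the table and its predecessors, and assigns to its head the value of its connective. The *general deduction algorithm* performs such assignments until nothing changes. It runs in polynomial time, and predicts a value for an entry exactly when some valid sequence assigns one [28, Sections 3.4.2 and 3.4.3].

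**Theorem 4.** *With probability at least $1-\mathrm{err}(h)$, a triple drawn from $D$ has the following property. From every table $\rho'\sqsubseteq\rho^*$, all predictions of the general deduction algorithm with connectives $h$ are correct. With probability at least $1-\mathrm{err}(h)-\mathrm{err}(f)$, the algorithm also predicts every entry that a valid deduction sequence for $f$ derives from $\rho'$.*

**Proof.** Suppose that $h$ is faultless. An instance that is ready in a table $\rho'\sqsubseteq\rho^*$ is ready in $\rho^*$, with the same call. It was therefore used in the true run, again with that call. Hence $h$ gives its head the value that it has in $\sigma$ and in $\rho^*$. Writing this value produces another table below $\rho^*$. By induction every assignment is correct, and no conflict arises.

If $f$ is also faultless, then $f$ and $h$ agree on all these calls. They therefore have the same valid deduction sequences from $\rho'$. □

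Theorems 1 and 4 together give the result announced in the introduction. The table $\rho$ itself is always among those covered. Suppose further that $\rho^*=\sigma$ always, as happens when the rules derive all the other relations from the visible ones. Then the learned rules hold at all bindings simultaneously with probability $1-\varepsilon$, and deduction is sound however the new scene is obscured.

## 4. Related work

Three lines of work are closest to ours.

*Chain-of-thought learning* concerns a connective applied repeatedly to its own results. Joshi et al. [15] obtained sample bounds logarithmic in the length of the chain. Hanneke, Mehalel and Moran [12] removed the dependence on length, Li [20] obtained the optimal bound, and Altabaa et al. [1] attained it using a procedure that finds consistent hypotheses. These bounds assume complete chains, and in that case they are better than ours. With no intermediate values at all, learning iterated thresholds is cryptographically hard [15]. Rivest and Sloan [27] learn circuits one gate at a time, with each gate drawn from a class of polynomial size.

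*Learning from partial observations* in PAC semantics was developed by Michael [22,23], and by Juba and his collaborators [4,11,16]. They allow more general masks than we do. Their guarantees rest on what can be confirmed or refuted in the obscured examples, or on a bound on how much the mask conceals. In our setting a rule may almost never have all its expressions determined by an example. Kuželka et al. [19] study statistical guarantees for reasoning when the training data is a fragment on a random set of objects. Kou, Wang and Meka [18] show that a single threshold function can require exponentially many examples if its inputs are erased at random. This is a reason for keeping the table $\rho$ visible.

*Lossy population recovery* [9,24,26] estimates a distribution on strings whose coordinates are erased independently. Our estimation problem is a variant of it when the occluders are single entries, and our use of complex analysis follows [24,26]. Fact 3.1 is what allows occluders of arbitrary size and overlap. Its recursion resembles the one in Håstad's switching lemma [13]. The device of adding noise and extrapolating back to none is the simulation-extrapolation method of Cook and Stefanski [8].

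## 5. Conclusion

We have shown that a robust logic does not need a teacher who labels whole scenes. If the derived relations are hidden by independent occluders and each entry has a constant chance of disclosure, then recursive rules can be learned in polynomial time, and deduction with them is sound and complete. The number of scenes does not grow with the number of objects.

Several questions remain. We do not claim that the exponent $O(1/\mu^2)$ is optimal. Our learner must know the law of the occlusion, since it adds more of the same, and it would be useful to know how far this can be relaxed. Finally, Theorems 1 and 3 leave open exactly which classes, between the statistically learnable and the PAC-learnable, can serve as connectives.
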